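# The Price of Safety in On-The-Fly Rewiring: Tight Worst-Case Bounds on Conductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler that crawls a social network can walk on an overlay of its own making. Zhou, Zhang, Gong and Das proposed to build this overlay on-the-fly, using local operations designed to raise the conductance and never to lower it. We determine how far this approach can go in the worst case. We consider rules that decide each edge irrevocably, in a worst-case crawl order, with unlimited memory and a view of bounded radius. A rule is *$\sigma$-safe* if it never lowers the conductance by more than a factor $\sigma$. It is *$\rho$-competitive* if it comes within a factor $\rho$ of the best spanning subgraph.

For $n$ nodes and constant radius, the optimal tradeoff is
$$\rho=\sup_{t\in\{1,2,\dots\}}\ n^{1-2^{-t}}\,\sigma^{1-t},$$
up to constant factors in $\rho$ and in $\sigma$. Thus the best ratio is $\Theta(\sqrt n)$, and any rule attaining it lowers the conductance of some graph by a factor $\Omega(n^{1/4})$. A rule that never lowers the conductance has ratio at least $n/(\log n)^{O(1)}$, while doing nothing has ratio at most $n$. The lower bound allows randomization and one-step edge replacements. The matching rules are deterministic, only remove edges, and query only the endpoints of the current edge.

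## I. Introduction

### A. Rewiring During a Crawl

The interface of an online social network typically reveals one neighbor list per query, so third parties sample its users by random walks. Such walks converge slowly when the graph has small conductance. Zhou, Zhang, Gong and Das [1] observed that the sampler is free to ignore or redirect edges as it meets them. They posed the problem of maximizing the conductance of the resulting overlay from local information.

### B. The Existing Solution and Its Limits

Their MTO-Sampler removes an edge whose endpoints have almost the same neighbors, and may replace an edge at a node of degree three. Both operations follow one principle: act only when the change should not hurt, whatever the unseen part of the graph contains. They also show that a partial crawl cannot certify that an edge lies in the bottleneck cut [1, Theorem 2].

These statements concern a single operation. They leave open how close a complete overlay can come to the best one, and how much is lost by insisting on harmless changes.

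### C. Outline of Technical Results

The answer to both questions is given by the function
$$\Lambda(n,\sigma)=\sup_{t\in\{1,2,\dots\}} n^{1-2^{-t}}\sigma^{1-t}=\sup\left\{n^{1/2},\ \frac{n^{3/4}}{\sigma},\ \frac{n^{7/8}}{\sigma^2},\ \dots\right\}.$$
Our results are for irrevocable decisions and worst-case graphs and crawl orders, as defined in Section II.

- **Lower bound (Theorem 1).** Every $\sigma$-safe rule with look-ahead $r$ has competitive ratio at least $\Lambda(n/r,C\sigma)/C$, for an absolute constant $C$. Without any safety requirement, the ratio is still $\Omega(\sqrt{n/r})$.
- **A new removal criterion (Theorem 2).** A deterministic polynomial-time rule with look-ahead 1 has ratio $O(\sqrt n)$. The ratio of MTO-Sampler is $\Omega(n)$.
- **The matching tradeoff (Theorem 3).** For each $s\ge 8$, a rule with look-ahead 1 is $O(s)$-safe and $O(\Lambda(n,s))$-competitive. It runs deterministically in exponential time, or in polynomial time with failure probability at most $2^{-n}$.

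For constant look-ahead, the optimal ratio is therefore as follows.

| Permitted loss $\sigma$ | $\ge n^{1/4}$ | $n^{1/8}$ | $n^{1/16}$ | $n^{1/32}$ | constant |
|---|---|---|---|---|---|
| Optimal ratio | $\Theta(n^{1/2})$ | $\Theta(n^{5/8})$ | $\Theta(n^{3/4})$ | $\Theta(n^{27/32})$ | $n/(\log n)^{O(1)}$ |

## II. Preliminaries

### A. Conductance

The network $G=(V,E)$ is a connected simple graph with between $2$ and $n$ nodes. A query at $v$ returns its neighbor set $N(v)$.

For a graph $H$ on $V$ and a set $S\subseteq V$, let $e_H(S)$ be the number of edges between $S$ and $\bar S=V\setminus S$. Let $i_H(S)$ be the number of edges inside $S$, and put $\mathrm{vol}_H(S)=2i_H(S)+e_H(S)$. Define
$$\Phi(H)=\min_{\emptyset\ne S\subsetneq V}\frac{e_H(S)}{\min\{\mathrm{vol}_H(S),\mathrm{vol}_H(\bar S)\}},$$
with $\Phi(H)=0$ if $H$ is disconnected. This is within a factor 2 of the definition in [1].

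Let $\Phi_{\rm opt}(G)\le 1$ be the largest conductance of a spanning subgraph of $G$. In a connected subgraph every set has volume at least its size. Hence
$$e_G(S)\ge \Phi_{\rm opt}(G)\,\min\{|S|,|\bar S|\}\qquad\text{for all }S. \tag{1}$$

### B. Model of On-The-Fly Rewiring

A *crawl order* is an ordering of $E$ in which every edge after the first shares a node with an earlier edge.

**Definition 1 (Rule).** A *rule with look-ahead $r\ge1$* knows $n$ and receives the edges in a crawl order. On receiving $uv$, it may query all nodes at distance less than $r$ from $u$ or $v$. It must then irrevocably do one of the following:

- keep $uv$;
- remove $uv$;
- replace $uv$ by $uw$ for some $w\in N(v)\setminus\{u\}$, where either endpoint may play the role of $u$.

The rule may use random coins and remember everything. The *overlay* $G^*$ is the simple graph on $V$ formed by the edges it outputs.

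The criteria of [1, Theorems 3–5], applied once to each edge of $G$, are rules with look-ahead 1.

### C. Performance Measures

**Definition 2.** Let $\sigma,\rho\ge1$.

- A rule is *$\sigma$-safe* if $\Phi(G^*)\ge\Phi(G)/\sigma$ for every graph, every crawl order and every outcome of its coins.
- A rule is *$\rho$-competitive* if, for every graph and crawl order, $\Phi(G^*)\ge\Phi_{\rm opt}(G)/\rho$ with probability at least $1/2$.

Keeping every edge is 1-safe. By (1) and $\mathrm{vol}_G(S)\le n|S|$, it is also $n$-competitive.

> **Running Example.** Join two copies of $K_{n/4,n/4}$ by one edge, where $n\ge16$ is a multiple of 4. Then $\Phi(G)\le 8/n^2$, while any spanning tree has conductance at least $1/n$. The graph has no triangle and no node of degree below 4, so no criterion of [1] ever applies. MTO-Sampler thus misses the optimum by a factor of at least $n/8$.

## III. Main Ideas: Limits and Power of On-The-Fly Rules

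### A. Negative Results

**Theorem 1.** There is an absolute constant $C$ such that, for every integer $t\ge1$, every $\sigma$-safe and $\rho$-competitive rule with look-ahead $r$ satisfies
$$\rho\ \ge\ C^{-t}\,(n/r)^{1-2^{-t}}\,\sigma^{1-t}. \tag{2}$$
For $t=1$, safety need not be assumed.

The proof shows the rule the middle parts of many thick tubes and hides how their ends are connected. A tube of width $k$ has $k^2$ edges in each cross-section, and $n$ nodes arranged in such tubes have volume about $nk$. So a single tube of width $\sqrt{nk}$ can link two such collections without creating a bottleneck.

Consequently, a $\sigma$-safe rule can thin the wider tube only about $\sigma$ times more than the narrower ones. This constraint propagates through the widths $n^{1/2},n^{3/4},n^{7/8},\dots$ and forces the widest tubes to stay heavy. We then make a narrowest tube the link between the heavy ones.

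**Parameters.** The right side of (2) for $t$ equals that for $t-1$ multiplied by $(n/r)^{2^{-t}}/(C\sigma)$. Take $C\ge512$. If $(n/r)^{2^{-t}}<512$, then (2) follows from the case $t-1$, or from $\rho\ge1$ when $t=1$. So assume $(n/r)^{2^{-t}}\ge512$.

Let $N=2^\lambda$ be the largest power of two that is at most $n/(8tr)$. For $0\le j\le t$ put
$$M_j=2^{\lfloor\lambda/2^j\rfloor},\qquad k_j=N/M_j .$$
Then $k_0=1$ and $M_j^2\le M_{j-1}\le2M_j^2$. Since $N>n/(16tr)$ and $(16t)^{2^{-t}}\le4$, we have $M_t\ge128$. It follows that
$$Nk_{j-1}\le k_j^2\le2Nk_{j-1},\qquad k_t\ge N^{1-2^{-t}},\qquad \sum_{j=1}^tM_j\le2M_1\le2k_1. \tag{3}$$

**The base graph.** A *tube of width $k$* has $\ell=3r+3$ layers of $k$ nodes each, with a complete bipartite graph between consecutive layers. For $j=1,\dots,t$, take $M_j$ tubes of width $k_j$, and call them the tubes of *level $j$*.

Add a path, the *spine*, with one new node for each tube. Join that node to one node in layer $r+1$ of its tube. The total number of nodes is at most $tN\ell+2k_1\le 8trN\le n$.

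**The completions.** Let $\tau$ be a tube of level $i$. Let $A$ be a set of other tubes, all of one level; if $i\ge2$, this level must be $i-1$. Let $B$ consist of all tubes outside $A\cup\{\tau\}$. The graph $G(A,\tau)$ is the base graph with two additions.

1. Each first-layer node of each tube in $A$ is joined to $k_{i-1}$ first-layer nodes of $\tau$, chosen in round-robin fashion. There are at most $N$ such nodes in $A$, so by (3) each node of $\tau$ receives at most $k_i$ new edges.
2. The last layer of $\tau$ and the first layers of all tubes in $B$ together form a clique $Q$.

**Lemma 1.** We have $\Phi_{\rm opt}(G(A,\tau))\ge 1/(260r)$. If $\tau$ has level at least 2, then also $\Phi(G(A,\tau))\ge1/(260r)$.

**The order.** Call an edge *early* if it touches the spine or lies within layers $r+1,\dots,2r+3$ of a tube. The early edges form a connected graph. In every completion we present them first, in the same crawl order, and then present the other edges in some fixed crawl order.

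Completions differ only in the lists of first-layer and last-layer nodes. These nodes are at distance at least $r$ from both endpoints of every early edge. So, once the coins are fixed, the rule's outputs on early edges are the same in all completions.

For $r+2\le p\le2r+1$, let $c_p(\tau)$ be the number of edges output in this early phase that join a layer $\le p$ of $\tau$ to a layer $>p$ of $\tau$. Define the *weight*
$$w(\tau)=\max\Big\{k_1,\ \min_p c_p(\tau)\Big\},\qquad w(A)=\sum_{\tau'\in A}w(\tau').$$
Weights depend on the coins but not on the completion.

**Lemma 2.** On $G(A,\tau)$ with $A$ and $B$ nonempty,
$$\Phi(G^*)\le\frac{11\,w(\tau)}{r\,\min\{w(A),w(B)\}}.$$

Both lemmas are proved in the Appendix.

*Proof of Theorem 1.* Fix the coins. Call the $M_1/4$ level-1 tubes of largest weight *heavy*, and let $\omega$ be the least of their weights. The other level-1 tubes have weight at most $\omega$. With $C_1=2^{16}$, put
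$$\omega_j=\omega\,(k_j/k_1)^2\,(C_1\sigma)^{1-j}.$$

We claim that each level $j$ contains $M_j/4$ tubes of weight at least $\omega_j$, which we again call heavy. This holds for $j=1$. Assume it for some $j<t$. Let $A$ be half of the heavy tubes of level $j$, and let $\tau$ be any tube of level $j+1$. Then $w(A),w(B)\ge M_j\omega_j/8$. Safety on $G(A,\tau)$ and the two lemmas give
$$\frac{88\,w(\tau)}{rM_j\omega_j}\ \ge\ \frac1{260\,r\sigma}.$$
By (3), $M_jk_j^2=Nk_j\ge k_{j+1}^2/2$. Since $2\cdot88\cdot260\le C_1$, we get $w(\tau)\ge\omega_{j+1}$. This proves the claim.

Now choose a completion at random, independently of the coins. Take $\tau$ uniformly from level 1, and put each level-$t$ tube other than $\tau$ into $A$ independently with probability $1/2$.

With probability $3/4$, the tube $\tau$ is not heavy. Condition on this. Level $t$ has $h=M_t/4\ge32$ heavy tubes. By Chebyshev's inequality, $A$ and $B$ each receive at least $h/4$ of them with probability at least $1-4/h\ge7/8$. In that case Lemma 2 and $k_1^2\le2N$ give
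$$\Phi(G^*)\le\frac{176\,\omega}{rM_t\omega_t}\le\frac{352\,(C_1\sigma)^{t-1}}{r\,k_t}. \tag{4}$$

So for every outcome of the coins, (4) holds with probability at least $21/32$ over the completion. By averaging, some fixed completion satisfies (4) with probability greater than $1/2$ over the coins. Lemma 1 then gives
$$\rho\ \ge\ \frac{k_t}{260\cdot352\,(C_1\sigma)^{t-1}}.$$
Finally, $k_t\ge(n/r)^{1-2^{-t}}/(16t)$ by (3), which proves (2) for large enough $C$. Safety was used only in the induction step, which is absent when $t=1$. ∎

There are only $2^{O(\sqrt n)}$ completions. By a union bound, the proof also applies to rules whose safety fails with probability at most $2^{-n}$ on each input.

### B. Deterministic Identification of Removable Edges

We now give a removal criterion with an integer parameter $d\ge1$. The rule maintains an auxiliary simple graph $K$ on $V$, the *ledger*, which is initially empty. A ledger edge $ab$ records that some node has kept its edges to both $a$ and $b$. It need not be an edge of $G$.

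**Definition 3 (Open pair).** For distinct nodes $a,b$, give capacity $d$ to the ledger edges at $a$ or $b$, and capacity 1 to all other ledger edges. The pair $\{a,b\}$ is *open* if $ab\notin K$ and some cut separating $a$ from $b$ has capacity less than $3d^2$.

One maximum-flow computation tests this condition. Since $K$ only grows, a pair that is not open never becomes open.

**Algorithm 1: Ledger($d$).** When an edge arrives, do the following for each endpoint $v$ that has not yet been processed.

1. Query $v$. Set $L_v=N(v)$ and $P_v=\emptyset$.
2. While $L_v$ contains an open pair $\{a,b\}$, add $ab$ to $K$ and move $a,b$ from $L_v$ to $P_v$.
3. Choose any $R_v\subseteq L_v$ of size $\min\{|L_v|,\,|P_v|+4d\}$. The node $v$ *marks* its edges to $P_v\cup R_v$.

Keep the arriving edge if and only if one of its endpoints marks it.

Let $H$ be the final graph of kept edges. We show that $H$ is sparse, and that each small cut of $H$ is close to a small cut of $G$.

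**Lemma 3.** For every $S\subseteq V$, we have $i_H(S)\le52d|S|+4e_H(S)$.

*Proof.* We first show $i_K(S)\le12d|S|$, adapting the sampling argument of Bodwin and Patel [3].

Each ledger edge $ab$ had a witnessing cut when it was inserted. Suppose that cut contained $\alpha$ earlier ledger edges at $a$ or $b$, and $\beta$ other earlier ledger edges. Then $d\alpha+\beta<3d^2$.

Sample each node of $S$ independently with probability $q=1/(6d)$. Call a ledger edge $ab$ inside $S$ *good* if $a$ and $b$ are sampled and no earlier edge of its witnessing cut has both ends sampled. Given that $a$ and $b$ are sampled, the second condition fails with probability at most
$$q\alpha+q^2\beta\le\frac{d\alpha+\beta}{6d^2}<\frac12 .$$

The good edges form a forest on the sampled nodes. Indeed, on a cycle of good edges, the witnessing cut of the last inserted edge would contain an earlier edge of the cycle. Taking expectations gives $q^2i_K(S)/2\le q|S|$, as claimed.

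Next, suppose a node $v\in S$ inserts a ledger edge with an end $a\notin S$. Charge that ledger edge to the kept edge $va$, which leaves $S$. No edge is charged twice. Hence the nodes of $S$ insert at most $12d|S|+e_H(S)$ ledger edges, and
$$\sum_{v\in S}|P_v|\le24d|S|+2e_H(S).$$
Each node $v$ marks at most $2|P_v|+4d$ edges, and the lemma follows. ∎

The next proof uses the idea from [1] of dragging a node across a cut, and applies it to many nodes at once.

**Lemma 4.** If $m=e_H(S)\le d^2/2$, then
$$\min\{|S|,|\bar S|\}\le 7m/\Phi_{\rm opt}(G), \tag{5}$$
$$\min\{i_G(S),i_G(\bar S)\}\le 7m/\Phi(G). \tag{6}$$

*Proof.* Say that an edge *crosses* if it joins $S$ to $\bar S$. If $v$ inserted a crossing ledger edge $ab$, then one of the kept edges $va,vb$ crosses. Each kept edge is used in this way at most once by each endpoint. Hence $e_K(S)\le2m\le d^2$.

Let $X$ be the set of nodes with at least $d$ crossing ledger edges. Then $|X|\le4m/d\le2d$.

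Take $a,b\in L_v\setminus X$ on opposite sides. For this pair, the cut $S$ has capacity at most $2d(d-1)+d^2<3d^2$. Since $L_v$ contains no open pair, $ab\in K$. So if $L_v\setminus X$ meets both sides, it has fewer than $d$ nodes on each. Then $|L_v|<4d$, and $v$ marks all its edges.

Call $v$ *selective* if it leaves some edge unmarked. For a selective node, $L_v\setminus X$ is nonempty and lies on one side, which we call the *home* of $v$.

Let $Y$ be the set of selective nodes that are not at home. Each $v\in Y$ marks at least $|R_v\setminus X|\ge|P_v|+2d$ crossing edges. Therefore
$$\sum_{v\in Y}(|P_v|+2d)\le2m,\qquad |Y|\le m/d,\qquad |Y|^2\le m/2 .$$

Move every node of $Y$ to its home, and call the new cut $S'=S\,\triangle\,Y$. The edges of $G$ across $S'$ are of three kinds.

- *Edges $vu$ with $v\in Y$.* A node of $L_v\setminus(X\cup Y)$ now lies on the same side as $v$, so $u\in P_v\cup X\cup Y$. There are at most $\sum_{v\in Y}(|P_v|+2d+|Y|)\le 2m+m/2$ such edges.
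- *Kept edges avoiding $Y$.* They also cross $S$, so there are at most $m$.
- *Removed edges $uv$ avoiding $Y$.* Both ends are selective and at home. Also $u\in L_v$, and $u$ is not in the home of $v$, so $u\in X$. Likewise $v\in X$. There are at most $|X|^2/4\le2m$ such edges.

Thus $e_G(S')\le6m$. Applying (1) to $S'$ and using $|Y|\le m$ gives (5).

For (6), assume by symmetry that $\mathrm{vol}_G(S')\le\mathrm{vol}_G(V\setminus S')$. Then $\mathrm{vol}_G(S')\le6m/\Phi(G)$. An edge inside $S$ either touches $S'$ or lies inside $Y$. Hence $i_G(S)\le6m/\Phi(G)+m/2$. ∎

**Theorem 2.** Ledger($\lceil\sqrt n\rceil$) is a deterministic, polynomial-time, removal-only rule with look-ahead 1, and it is $O(\sqrt n)$-competitive.

*Proof.* Let $0<|S|\le|V|/2$ and $m=e_H(S)$. Either (5) applies or $m>n/2\ge|S|$. In both cases $|S|\le7m/\Phi_{\rm opt}(G)$; in particular, $H$ is connected. By Lemma 3,
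$$\mathrm{vol}_H(S)\le104d|S|+9m\le(728d+9)\,m/\Phi_{\rm opt}(G).\qquad∎$$

> **Running Example.** On the two joined bicliques, Theorem 2 guarantees conductance $\Omega(n^{-3/2})$ in every crawl order. MTO-Sampler leaves it at $O(n^{-2})$.

The criterion also shows that, for $t=1$, Theorem 1 has the right dependence on $r$ up to a factor $O(\sqrt{\log n})$. The proof is in the Appendix.

**Corollary 1.** For $1\le r\le n$, there is a deterministic rule with look-ahead $r$ and unrestricted running time that is $O(\sqrt{(n\log n)/r})$-competitive.

## IV. Algorithm Layered-Ledger

### A. Algorithm Implementation

By Theorem 1 with $t=2$, the rule of Theorem 2 lowers the conductance of some graph by a factor $\Omega(n^{1/4})$. To limit this loss, we run one ledger for each width in the lower bound and keep a decreasing fraction of each ledger's output.

Fix $s\ge8$ and put
$$d_t=\lceil n^{1-2^{-t}}\rceil,\qquad\theta_t=s^{1-t}.$$
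Let $T=O(\log n)$ be the first index with $d_T=n$.

**Algorithm 2: Layered-Ledger($s$).**

1. Simulate Ledger($d_t$) for $t=1,\dots,T$, all with the same queries. Let $H_t$ be the graph kept by the $t$-th simulation. Note that $H_T=G$.
2. When an edge $f$ arrives, set $x_f=\max\{\theta_t: f\in H_t\}$.
3. Keep or remove $f$ by rounding $x_f$ as in Lemma 5.

Write $e_x(S)$ and $i_x(S)$ for the sums of $x_f$ over the edges leaving $S$ and inside $S$, respectively.

**Lemma 5.** There is a deterministic rounding, performed as the edges arrive, that keeps every edge with $x_f=1$ and ensures
$$e_x(S)\le2e_{G^*}(S)+6n,\qquad i_{G^*}(S)\le2i_x(S)+3n\qquad\text{for all }S. \tag{7}$$
Keeping each $f$ with probability $x_f$ ensures (7) with probability at least $1-2^{-n}$, even if the order depends on earlier decisions.

*Proof.* We use the method of pessimistic estimators [6]. Number the nodes as they appear. Counting only the edges seen so far, let
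$$\Psi=\sum_{S\subseteq\{1,\dots,n\}}\Big(2^{\,e_x(S)/2-e_{G^*}(S)}+2^{\,i_{G^*}(S)-2i_x(S)}\Big).$$
Initially $\Psi=2^{n+1}$, and $\Psi\le2^{3n}$ implies (7).

Suppose the next edge is kept with probability $x=x_f$. In expectation, each term is multiplied by $1$, by $2^{x/2}(1-x/2)\le1$, or by $2^{-2x}(1+x)\le1$. So $\Psi$ is a supermartingale, and Markov's inequality gives the randomized statement.

At each step, some outcome of positive probability does not increase $\Psi$. Choosing that outcome gives the deterministic statement. ∎

### B. Theoretical Analysis

**Theorem 3.** For $s\ge8$, Layered-Ledger($s$) is a removal-only rule with look-ahead 1. With deterministic rounding, which takes exponential time, it is $O(s)$-safe and $O(\Lambda(n,s))$-competitive. With random rounding, it takes polynomial time and meets both bounds with probability at least $1-2^{-n}$. All implied constants are absolute.

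*Proof.* Assume (7), and write $\Lambda=\Lambda(n,s)\ge\sqrt n$.

The terms $a_t=n^{1-2^{-t}}s^{1-t}$ satisfy $a_{t+1}/a_t=y_t/s$, where $y_t=n^{2^{-t-1}}$. Once $y_t\le2s$, all later values of $y$ are at most $\sqrt{2s}\le s/2$. So the sequence $(a_t)$ consists of a run that at least doubles at each step, followed by a run that at least halves. Hence $\sum_ta_t\le4\Lambda$.

Fix a nontrivial cut $S$, and put $m=e_{G^*}(S)$ and $m_t=e_{H_t}(S)$. Since $H_1\subseteq G^*$, the overlay is connected and $m_1\le m$. For each edge $f$, the values $\theta_t$ with $f\in H_t$ sum to at most $2x_f$. Therefore
$$\sum_t\theta_td_t\le8\Lambda,\qquad\sum_t\theta_tm_t\le2e_x(S)\le4m+12n. \tag{8}$$

*Competitiveness.* Let $S$ be a side with $|S|\le|V|/2$. The proof of Theorem 2, applied to $H_1$, gives $|S|\le7m/\Phi_{\rm opt}(G)$.

If $|S|\le\sqrt n$, then $i_{G^*}(S)\le\Lambda|S|$. Otherwise $n\le\Lambda|S|$, and (7), Lemma 3 and (8) give
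$$i_{G^*}(S)\le3n+2\sum_t\theta_t\big(52d_t|S|+4m_t\big)=O(\Lambda|S|+m).$$
In both cases $\mathrm{vol}_{G^*}(S)=O(\Lambda\, m/\Phi_{\rm opt}(G))$, as required.

*Safety.* Let $j$ be the first index with $m_j\le d_j^2/2$. It exists because $m_T\le n^2/4$. By (6) applied to $H_j$, we may name the sides so that $i_G(S)\le7m_j/\Phi(G)$. It suffices to prove $i_{G^*}(S)=O(sm/\Phi(G))$.

If $j=1$, this follows from $G^*\subseteq G$ and $m_1\le m$.

Let $j\ge2$. Then $m\ge m_1>n/2$, so (8) gives $\sum_t\theta_tm_t\le28m$. For $t\le j-2$, apply Lemma 3 to the set $V$ and use the minimality of $j$:
$$|E(H_t)|\le52\,nd_t\le104\,d_{t+1}^2\le208\,m_{t+1}.$$
An edge in none of $H_1,\dots,H_{j-2}$ has $x_f\le\theta_{j-1}$. Since $\theta_t=s\theta_{t+1}$, we obtain
$$i_x(S)\le\theta_{j-1}\,i_G(S)+\sum_{t\le j-2}\theta_t|E(H_t)|\le\frac{7s\,\theta_jm_j}{\Phi(G)}+208s\sum_{t\le j-2}\theta_{t+1}m_{t+1}=O\!\left(\frac{sm}{\Phi(G)}\right).$$
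Now (7) and $n<2m$ complete the proof. ∎

**Corollary 2.** Fix a constant look-ahead.

1. The optimal competitive ratio is $\Theta(\sqrt n)$. For a ratio of $O(\sqrt n)$, a safety factor of order $n^{1/4}$ is necessary and sufficient.
2. Fix $t\ge2$ and $\alpha\in[2^{-t-1},2^{-t}]$. The optimal ratio of $n^\alpha$-safe rules is $\Theta\big(n^{1-2^{-t}-(t-1)\alpha}\big)$.
3. For constant $\sigma$, every $\sigma$-safe rule has ratio at least $n/(\log n)^{O(1)}$.

*Proof.* For part 1, use Theorem 1 with $t=1$ and $t=2$, and Theorem 3 with $s=8n^{1/4}$.

For part 2, use Theorem 1 with the given $t$, and Theorem 3 with $s$ a small constant multiple of $n^\alpha$. The formula for $a_{t+1}/a_t$ shows that the $t$-th term of $\Lambda(n,s)$ is then within a constant factor of the largest.

For part 3, take $t=\lceil\log_2\log_2n\rceil$ in Theorem 1. ∎

## V. Related Work

**Sampling from online social networks.** The closest work is [1], from which we take the objective, the two operations and the dragging argument. Query bounds for node sampling appear in [13], [14]; they do not concern the conductance of an overlay. We know of no earlier competitive analysis of on-the-fly rewiring, with or without a safety requirement.

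**Optimizing a known graph.** The fastest mixing Markov chain problem [11], [12] chooses edge weights for a prescribed stationary distribution when the whole graph is given. The offline complexity of rewiring for conductance is studied in [15]. Our lower bound is informational and holds for rules with unlimited computation.

**Local and online models.** Definition 1 is an edge version of the online-LOCAL model [2], restricted to connected orders. Forcing decisions on fragments before revealing how they are joined is a technique from that work, and a related hiding argument appears in [1, Theorem 2]. Local algorithms are known for sparse connected subgraphs of bounded-degree graphs [10], and for extracting a sparse expander from a dense regular expander [9]. Neither is compared with the subgraph of best conductance in an arbitrary graph.

**Sparsification.** Cut sparsifiers [8] and online spectral sparsifiers [7] reweight edges so as to preserve cut values, and so they approximately preserve conductance. The ledger is closer to sparse connectivity certificates [5] and to fault-tolerant spanners [3], [4]. The node-sampling argument in Lemma 3 comes from the latter.

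## VI. Conclusions

We determined the worst-case tradeoff between safety and competitiveness for irrevocable rewiring with constant look-ahead. Two neighbor lists per edge, together with memory, suffice to attain it. Never lowering the conductance is a costly requirement: it rules out any polynomial improvement over the worst-case ratio of doing nothing.

These results concern conductance, and do not by themselves bound the query cost of sampling. For rules whose decisions depend only on the local view and the coins, the order is irrelevant, so Theorem 1 holds for every crawl. For rules with memory, our proof chooses the order. It remains open what a rule can achieve if it may steer the crawl.

## Appendix

**Lemma 1.** *We have $\Phi_{\rm opt}(G(A,\tau))\ge 1/(260r)$. If $\tau$ has level at least 2, then also $\Phi(G(A,\tau))\ge1/(260r)$.*

*Proof.* Number the nodes in each layer of a tube of width $k$ from 1 to $k$. The *zigzag* $(a,b)$ is the path through all layers that uses node $a$ in odd layers and node $b$ in even layers. The $k^2$ zigzags partition the edges of the tube, and each node lies on exactly $k$ of them.

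Let $i$ be the level of $\tau$. We construct edge-disjoint paths that end in $Q$.

- In the tubes of $B$, take all zigzags.
- At each first-layer node of a tube in $A$, take $k_{i-1}$ zigzags ending there. If $i\ge2$, these are all the zigzags at that node. If $i=1$, take the one of the form $(a,a)$. Continue these zigzags along distinct new edges into $\tau$, and then along distinct zigzags of $\tau$. This is possible because each first-layer node of $\tau$ has at most $k_i$ new edges.
- Take the unused zigzags of $\tau$.

These paths cover all tube nodes. A node of $Q$ in a tube of width $k$ is the end of exactly $k\le|Q|$ of them.

Add one more path for each spine node. It starts at the preceding spine node, if there is one, passes through this spine node into its tube, and then follows one of the paths above to $Q$. Each earlier path meets at most two tubes, so it is followed at most twice.

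Now every edge is on at most 3 paths, and every node of $Q$ is the end of at most $3|Q|$ paths. Every path has length at most $2\ell+1\le13r$.

Let $F$ be the union of the clique $Q$ and all the paths. It is a connected spanning subgraph of $G(A,\tau)$, and it equals $G(A,\tau)$ when $i\ge2$.

Given a cut, choose a side $S$ with $|S\cap Q|\le|Q|/2$, and let $m=e_F(S)$. Counting clique edges gives $|S\cap Q|\,|Q|\le2m$. A path that meets $S$ either uses a cut edge or ends in $S\cap Q$. So at most $3m+6m=9m$ paths meet $S$. Hence
$$\mathrm{vol}_F(S)\le2m+2\cdot13r\cdot9m\le260\,rm.\qquad∎$$

**Lemma 2.** *On $G(A,\tau)$ with $A$ and $B$ nonempty, $\Phi(G^*)\le 11w(\tau)/(r\min\{w(A),w(B)\})$.*

*Proof.* We may assume that $G^*$ is connected.

First, every tube $\tau'$ has volume at least $r\,w(\tau')$ in $G^*$. It has at least $rk_1$ nodes, each of positive degree. Also, an edge output in the early phase with both ends in $\tau'$ joins layers at most two apart. It is therefore counted by at most two of the $r$ numbers $c_p(\tau')$, and it adds 2 to the volume. So the volume is at least $\sum_pc_p(\tau')\ge r\min_pc_p(\tau')$.

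Choose $p$ minimizing $c_p(\tau)$. Let $S$ consist of the tubes of $A$, layers $1,\dots,p$ of $\tau$, and the spine nodes of $A\cup\{\tau\}$. The two sides have volumes at least $r\,w(A)$ and $r\,w(B)$ in $G^*$.

The only edges of $G(A,\tau)$ that leave $S$ are spine edges and the edges between layers $p$ and $p+1$ of $\tau$. Each overlay edge joins the ends of a path of length at most 2 that contains the edge for which it was output. If the overlay edge leaves $S$, so does an edge of that path. There are two cases.

- *The path uses an edge between layers $p$ and $p+1$ of $\tau$.* Then it lies within layers $p-1,\dots,p+2$, where all edges are early. So the overlay edge is counted by $c_p(\tau)$.
- *The path uses a spine edge.* Spine nodes have degree at most 3, so each spine edge lies on at most 5 paths of length at most 2. By (3), there are fewer than $2k_1$ spine edges.

Thus $e_{G^*}(S)\le c_p(\tau)+10k_1\le11w(\tau)$. ∎

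**Corollary 1.** *For $1\le r\le n$, there is a deterministic rule with look-ahead $r$ and unrestricted running time that is $O(\sqrt{(n\log n)/r})$-competitive.*

*Proof.* On the first edge, make all permitted queries. If every node that appears in an answer has itself been queried, the whole graph is known, and the rule follows an optimal spanning subgraph.

Otherwise $G$ has diameter at least $r$, and so does each of its connected spanning subgraphs. In a graph of conductance $\Phi$, the volume of a ball grows by a factor of at least $1+\Phi$ per step until it exceeds half the total volume. The diameter is therefore $O(\Phi^{-1}\log n)$. So $\Phi_{\rm opt}(G)\le\varphi$, where $\varphi=C_2(\log n)/r$ for an absolute constant $C_2$.

In this case run Ledger($d$) with $d=\lceil\sqrt{n\varphi}\rceil$. Let $0<|S|\le|V|/2$ and $m=e_H(S)$. Either (5) applies or $m>n\varphi/2\ge\Phi_{\rm opt}(G)|S|$. In both cases $|S|\le7m/\Phi_{\rm opt}(G)$, and Lemma 3 gives $\mathrm{vol}_H(S)=O(d\,m/\Phi_{\rm opt}(G))$. ∎
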